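# The Union of Non-Additive Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the non-additive shortest path (NASP) problem every edge has a cost and a resource, and a path $p$ is charged $c(p)+U(r(p))$. Optimal paths from a common source need not form a tree, and we ask how many edges they can occupy. We consider simple $n$-node digraphs with non-negative real costs and resources in $[1,R]$. For a fixed convex and doubling function $U$, such as a positive multiple of $z^2$, we show that any $k$ optimal paths occupy $O(n\sqrt{k\log(nR)})$ edges. For $U(z)=z^2$, $R\ge n^6$ and $\log R\le k\le n$, this is tight even with a single source. In particular, for $U(z)=z^2$ and $R=n^6$, the non-additive counterpart of the shortest path tree has worst-case size $\Theta(n^{3/2}\sqrt{\log n})$. We also show that any $k$ Pareto-optimal paths occupy $O(n\sqrt{k}\,\log^{5/2}n\,\log(nR))$ edges. Both upper bounds extend to any fixed number of resources, with further logarithmic factors.

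## 1 Introduction

The shortest paths from a source $s$ to all other nodes of a digraph can be chosen to form a tree. However dense the network, $n-1$ edges suffice to serve $s$. This fact depends on path costs being additive. In the *non-additive shortest path* (NASP) problem, a path $p$ with cost $c(p)$ and resource $r(p)$ is charged $c(p)+U(r(p))$ for a non-linear function $U$, and the tree is lost. For example, let $U(z)=z^2$, and let two routes from $s$ to $v$ have (cost, resource) equal to $(0,2)$ and $(4,1)$. The first is the better way to reach $v$. The second is the better way to reach a node one unit of resource beyond $v$.

In this work, we ask what replaces the tree: *how many edges can $k$ optimal paths occupy?* The question is suggested by the NASP algorithm of Tsaggouris and Zaroliagis [15]. That algorithm solves a Lagrangian relaxation by the hull approach [13], and then prunes the nodes and edges that cannot lie on an optimal path for the given pair of nodes. In traffic equilibria [9], the main application of NASP, one network has to serve many pairs. It is then natural to ask how far the best possible pruning could go. To the best of our knowledge, no bound better than the trivial $O(\min\{kn,n^2\})$ was known for general digraphs, even with a single source.

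The literature on multiobjective shortest paths mostly counts or approximates the points of the Pareto curve [7, 14], and not the edges behind them. For additive costs, our question is that of *distance preservers*. Coppersmith and Elkin [6] showed that $k$ consistently chosen shortest paths occupy $O(n\sqrt k)$ edges, and Bodwin and Vassilevska Williams [4] showed that consistency alone gives no better bound. For $k=n$, Lin [11] recently obtained preservers with $O(n^{3/2}/(\log^* n)^{1/4})$ edges in weighted digraphs. These arguments need two paths that pass through $u$ and later through $v$ to agree in between, which is exactly what fails for NASP. Undirected graphs covered by few shortest or quasi-shortest paths have also been studied with respect to pathwidth [3, 5, 8].

Acyclic digraphs are easy. There, *any* $k$ paths occupy at most $2n\sqrt k$ edges: at most $n\sqrt k$ edges advance by at most $\sqrt k$ positions in a topological order, and each path has at most $n/\sqrt k$ other edges. Ashvinkumar, Bernstein and Karczmarz [1] carry orderings of this kind over to general digraphs to speed up the resource constrained shortest path (RCSP) problem. They work with approximate paths and auxiliary edges, and do not bound the union of exact paths.

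We obtain the following results for simple digraphs with non-negative real costs and resources in $[1,R]$.

(i) If $U$ is a fixed convex and doubling function, then any $k$ optimal paths occupy $O(n\sqrt{k\log(nR)})$ edges, whatever their endpoints and however ties are broken. For integral resources, and integral costs in $[0,C]$, any $k$ extreme paths of the Lagrangian relaxation occupy $O(n\sqrt{k\log(nRC)})$ edges (Theorem 1).

(ii) Any $k$ Pareto-optimal paths occupy $O(n\sqrt k\,\log^{5/2}n\,\log(nR))$ edges (Theorem 2). This gives a subgraph of that size containing optimal solutions to any $k$ instances of NASP with non-decreasing $U$, of RCSP, or of the hop-bounded shortest path problem on the same network.

(iii) For $U(z)=z^2$, $k\le n$ and $R\ge n^6$, a single source can force $\Omega(n\sqrt{k\min\{k,\log R\}})$ edges (Theorem 4). This matches (i) together with the trivial bound $kn$. In view of [11], one non-additive source can need asymptotically more edges than any $n$ additive pairs. With exponentially large resources it can need $\Omega(n^2)$ edges.

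Theorems 3 and 5 treat several resources. Our results are structural, and we give no efficient algorithm for finding the edges. We also leave a gap of $O(\log^{5/2}n\,\sqrt{\log R})$ between (ii) and (iii).

## 2 Preliminaries and Problem Formulation

Let $G=(V,E)$ be a digraph with $n\ge2$ nodes and without loops or parallel edges. Opposite edges are allowed. Parallel edges have to be excluded, since $k$ paths along a chain of multiple edges can be edge-disjoint. Each edge $e$ has a cost $c(e)\ge0$ and a resource $r(e)\in[1,R]$. Zero resources are discussed in Section 5. The cost and the resource of a walk are the sums over its edges. Paths are simple, and logarithms are to base 2.

A walk *dominates* another walk with the same endpoints if it is no larger in either attribute and smaller in at least one. A path that no walk dominates is *Pareto-optimal*, and so are all its subpaths. For a non-decreasing function $U$, a path is *$U$-optimal* if it minimizes $c(p)+U(r(p))$ among all paths with its endpoints, or equivalently among all such walks. Some $U$-optimal path is always Pareto-optimal. A path is *extreme* if it is shortest w.r.t. $c+\mu r$ for some multiplier $\mu>0$.

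We call $U$ *$\beta$-doubling* if it is convex, $U(0)=0$, and $0<U(2z)\le\beta U(z)$ for all $z>0$. Convexity forces $\beta\ge2$. Up to an irrelevant constant term, every polynomial of degree $D\ge1$ with non-negative coefficients is $2^D$-doubling.

The *union* of a family of paths is the set of their edges. For $F\subseteq E$ and $S\subseteq V$, let $F[S]$ be the set of edges of $F$ with both ends in $S$. For a path $p$ and $Y\subseteq V$, let $p\langle Y\rangle$ be the subpath of $p$ from its first to its last node in $Y$. This subpath is empty if $p$ avoids $Y$. Note that at most two edges of $p$ outside $p\langle Y\rangle$ have an end in $Y$.

## 3 Doubling Functions and Extreme Paths

A union with too many edges has a highly connected part. We show that the paths crossing this part can be recombined into short walks between almost all of its nodes. These walks are shorter than the paths from which they were built, which contradicts optimality.

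### 3.1 The Ingredients

Let $d\ge1$ be an integer and let $F\subseteq E$. A non-empty node set $S$ is a *$d$-core* of $F$ if the following hold.

- (C1) $|F[S]|\ge20d|S|$.
- (C2) Whenever $S$ is split into two parts of at least $d$ nodes each, at least $20d^2$ edges of $F$ join the two parts, counting both directions.

Since $|F[S]|\le|S|^2$, a core has $|S|\ge20d$ and $|F[S]|\ge400d^2$. Cores are found by an argument of Mader [12].

**Lemma 1** *If $V_0\neq\emptyset$ and $|F[V_0]|\ge40d|V_0|$, then $F$ has a $d$-core.*

**Proof.** Consider the sets $S$ with $|S|\ge d$ and $|F[S]|\ge40d|S|-20d^2$. The set $V_0$ is one of them, because $|V_0|^2\ge40d|V_0|$. Take an inclusion-minimal such set $S$. It satisfies (C1). If $S$ is split into $A$ and $B$ as in (C2), then both parts violate the edge inequality. Hence $|F[S]|-|F[A]|-|F[B]|>20d^2$. ∎

A family of paths *nearly covers* a $d$-core $S$ if it contains all but at most $6d^2$ edges of $F[S]$. The empty family does not. The next lemma is our main tool. It averages over the radius of a ball, as in [10], and uses the fact that a path crosses every cut almost equally often in the two directions.

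**Lemma 2** *Let $S$ be a $d$-core of $F$, and let $w$ be non-negative edge weights. Suppose that paths $q_1,\dots,q_k$ nearly cover $S$, that $k\le d^2$, and that $\sum_j w(q_j)\le d^2$. Then there is a set $Y\subseteq S$ with $|S\setminus Y|\le2d$ such that, for all $y,y'\in Y$, the union of the $q_j$ contains a $y$-$y'$ walk of weight at most 1.*

**Proof.** Let $H$ be the union of the $q_j$. Let $\delta$ denote distance in $(V,H)$ w.r.t. $w$, where the distance between two sets is the least distance between their members. We first show that

$$\delta(A,B)\le 1/5\qquad\text{for all }A,B\subseteq S\text{ with }|A|,|B|\ge d.\tag{1}$$

Suppose not. For every $x\in[0,1/5]$, the set $V_x=\{v:\delta(A,v)\le x\}$ contains $A$ and avoids $B$. By (C2), at least $20d^2-6d^2=14d^2$ edges of $H$ have exactly one end in $V_x$.

An edge $(u,v)\in H$ leaves $V_x$ only if $\delta(A,u)\le x<\delta(A,v)$. The set of such $x$ has measure at most $w(u,v)$. Hence, for some $x\in[0,1/5]$, the paths leave $V_x$ at most $5d^2$ times in total. Each path enters $V_x$ at most once more than it leaves. So at most $10d^2+k\le11d^2$ edges of $H$ have exactly one end in $V_x$. This contradiction proves (1).

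Call an edge of $F[S]\cap H$ *light* if its weight is at most $1/5$. At most $5d^2$ edges of $H$ are heavier than this, so there are at least $20d|S|-11d^2>2d|S|$ light edges. Let $A_0$ be the set of nodes with at least $d$ outgoing light edges. If $|A_0|<d$, then at most $d|S|$ light edges start in $A_0$ and at most $d|S|$ start elsewhere, which is too few. Thus $|A_0|\ge d$. Likewise, the set $B_0$ of nodes with at least $d$ incoming light edges has $|B_0|\ge d$.

For $u\in A_0$ and $v\in B_0$, apply (1) to the heads of the light edges leaving $u$ and the tails of the light edges entering $v$. This gives $\delta(u,v)\le3/5$. Now set
$$Y=\{y\in S:\ \delta(y,A_0)\le1/5\ \text{ and }\ \delta(B_0,y)\le1/5\}.$$
By (1), each of the two conditions fails for fewer than $d$ nodes of $S$. For $y,y'\in Y$ we have $\delta(y,y')\le1/5+3/5+1/5=1$. ∎

Note that at most $4d^2$ edges of $F[S]$ have no end in $Y$.

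### 3.2 The Upper Bound

We first consider paths that are approximately shortest w.r.t. a common weight function.

**Lemma 3** *Let $w$ be positive edge weights, let $\alpha\ge1$, and let $0<Z\le\infty$. Let $p_1,\dots,p_k$ be paths of resource at most $Z$, where $k\ge1$. Suppose that $w(q)\le\alpha w(q')$ whenever $q$ is a subpath of some $p_j$ and $q'$ is a walk with the same endpoints and with $r(q')\le Z$. Then the union of the $p_j$ has fewer than $40n\lceil\sqrt{(2\alpha+1)k}\,\rceil$ edges.*

**Proof.** Let $F$ be the union and let $d=\lceil\sqrt{(2\alpha+1)k}\,\rceil$. If $|F|\ge40dn$, then Lemma 1 gives a $d$-core $S$.

Choose a possibly empty subpath $q_j$ of each $p_j$, so that the $q_j$ nearly cover $S$ and $\rho=\max_j w(q_j)$ is as small as possible. The choice $q_j=p_j$ is admissible, so the minimum exists. Moreover, $\rho>0$.

Apply Lemma 2 with the weights $2\alpha w/\rho+r/Z$, under which every $q_j$ weighs at most $2\alpha+1$. Any ordered pair of nodes of the resulting set $Y$ is joined by a walk $q'$ with $w(q')\le\rho/(2\alpha)$ and $r(q')\le Z$. The hypothesis therefore gives $w(p_j\langle Y\rangle)\le\rho/2$ for every $j$.

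The subpaths $p_j\langle Y\rangle$ miss at most $4d^2$ edges of $F[S]$ with no end in $Y$, and at most $2k\le2d^2$ edges with an end in $Y$. So they nearly cover $S$, contrary to the choice of $\rho$. ∎

With $Z=\infty$ and $\alpha=1$, Lemma 3 shows that the $O(n\sqrt k)$ bound of [6] needs no consistency when the weights are positive. The next lemma brings NASP within its reach.

**Lemma 4** *Let $U$ be $\beta$-doubling, let $p$ be a $U$-optimal path with $Z/2<r(p)\le Z$, and let $w=c+\mu r$ with $\mu=U(Z/2)/(Z/2)$. If $q$ is a subpath of $p$, and $q'$ is a walk with the same endpoints as $q$ and with $r(q')\le Z$, then $w(q)\le(\beta^3/4)\,w(q')$.*

**Proof.** Let $z=r(p)$ and $x=z-r(q)$. By convexity and $U(0)=0$,
$$U(z)-U(x)\ \ge\ r(q)\,U(z)/z\ \ge\ \mu\, r(q).$$
The slope of $U$ on $[0,2Z]$ is at most its average slope on $[2Z,4Z]$, which is at most $U(4Z)/(2Z)\le\beta^3\mu/4$. Since $x+r(q')\le2Z$, we get
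$$U(x+r(q'))-U(x)\ \le\ (\beta^3/4)\,\mu\, r(q').$$
Replacing $q$ by $q'$ does not improve $p$, so $c(q)+U(z)\le c(q')+U(x+r(q'))$. The three inequalities give $c(q)+\mu r(q)\le c(q')+(\beta^3/4)\mu r(q')$. The lemma follows, since $\beta^3/4\ge1$. ∎

Now take $k$ paths that are $U$-optimal, and group them by the power of two $Z$ with $Z/2<r(p)\le Z$. There are at most $\Lambda=1+\lceil\log(nR)\rceil$ groups. By Lemma 4, each group satisfies the hypothesis of Lemma 3 with $\alpha=\beta^3/4$. If group $Z$ has $k_Z$ paths, then the Cauchy–Schwarz inequality bounds the whole union by
$$\sum_Z 80n\sqrt{(2\alpha+1)k_Z}\ \le\ 80n\sqrt{(2\alpha+1)k\Lambda}.$$

Extreme paths are handled in the same way when the attributes are integral and the costs lie in $[0,C]$, $C\ge1$. All multipliers in $(0,1/(nR)]$ have the same shortest paths, and so do all multipliers in $[nC,\infty)$. We may therefore assume that every multiplier lies in $[1/(nR),nC]$. Split this range into $O(\log(nRC))$ intervals of the form $[\mu,2\mu)$. The paths whose multipliers lie in one interval satisfy the hypothesis of Lemma 3 with $w=c+\mu r$, $\alpha=2$ and $Z=\infty$. Summing as before completes the proof of our first theorem.

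**Theorem 1** *Let $G$ be a simple digraph with non-negative costs and resources in $[1,R]$.*

*(i) If $U$ is $\beta$-doubling, then the union of any $k$ paths that are $U$-optimal has $O(\beta^{3/2}n\sqrt{k\log(nR)})$ edges.*

*(ii) If the attributes are integral and the costs are at most $C$, where $C\ge1$, then the union of any $k$ extreme paths has $O(n\sqrt{k\log(nRC)})$ edges.*

## 4 Arbitrary Pareto-Optimal Paths

A Pareto-optimal path need not be approximately shortest w.r.t. any single combination of the attributes. A shortcut now has to improve cost and resource together, and different parts of one path may balance the two quite differently. We therefore classify edges instead of paths, according to the closed walks through them.

Call an edge *$(\gamma,\tau)$-closed* if it lies on a closed walk of $G$ with cost at most $\gamma$ and resource at most $\tau$. Throughout this section, $L=\lceil\log n\rceil$.

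### 4.1 Edges on No Short Closed Walk

The following lemma extends the bound for acyclic digraphs. It makes no assumption of optimality.

**Lemma 5** *Let $q_1,\dots,q_{k'}$ be paths of resource at most $\tau$. Let $F=F_1\cup\dots\cup F_{k'}$, where $F_j$ consists of edges of $q_j$, and let $V_0$ contain all ends of edges of $F$. Suppose that, for every $j$, either $q_j$ is a single edge or no edge of $F_j$ is $(2c(q_j),2\tau)$-closed. Then $|F|\le40|V_0|\lceil\sqrt{2k'}\,\rceil$.*

**Proof.** Otherwise $F$ has a $d$-core $S$, with $d=\lceil\sqrt{2k'}\,\rceil$. Let $\gamma$ be the least of the values $c(q_j)$ such that the paths of cost at most $\gamma$ nearly cover $S$. Apply Lemma 2 to these paths with the weights $c/\gamma+r/\tau$. If $\gamma=0$, omit the first term, noting that all their edges then have cost zero. Any ordered pair of nodes of the resulting set $Y$ is joined by a walk of cost at most $\gamma$ and resource at most $\tau$.

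Suppose that $c(q_j)\ge\gamma$. The subpath $q_j\langle Y\rangle$, followed by such a walk back to its start, shows that all edges of $q_j\langle Y\rangle$ are $(2c(q_j),2\tau)$-closed. So either $q_j$ is a single edge or $F_j$ avoids $q_j\langle Y\rangle$. In both cases, at most two edges of $F_j$ have an end in $Y$.

It follows that the paths of cost less than $\gamma$ contain all but $4d^2+2k'\le6d^2$ edges of $F[S]$. This contradicts the choice of $\gamma$. ∎

### 4.2 Splitting the Graph

In this subsection directions are ignored, and the radius of a ball counts edges. Set $\varepsilon=1/(4L)$, $h=8L^2$ and $\Delta=4h$, so that $(1+\varepsilon)^h\ge n^2$.

We use ball carving [2]: in a graph with $m\le n^2$ edges, one can delete at most $\varepsilon m$ edges so that every component lies in a ball of radius $h$ of that graph. To see this, grow a ball around any node until the edges leaving it number at most $\varepsilon$ times the edges inside it. This happens by radius $h$, since otherwise the ball of radius $h+1$ would contain more than $(1+\varepsilon)^h$ edges. Then remove the ball and repeat.

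The next lemma lets us avoid any dependence on the size of the costs.

**Lemma 6** *Let $F$ be a set of $m$ edges on a set $V_0$ of $N\ge2$ nodes, and let every edge of $F$ have a non-negative key. There are a number $\theta\ge0$ and a possibly empty set $X\subseteq V_0$ such that:*

*(i) any two nodes of $X$ are joined, ignoring directions, by at most $\Delta$ edges of $F$ with keys at most $\theta$;*

*(ii) deleting the edges of key at least $\theta$ with an end in $X$, and at most $2\varepsilon m$ further edges, leaves components of at most $N/2$ nodes each.*

**Proof.** Call a ball of radius $h$ *large* if it has more than $N/2$ nodes. If $F$ has no large ball, take $X=\emptyset$ and $\theta=0$, and carve.

Otherwise, let $\theta$ be the least key such that the graph of the edges with keys at most $\theta$ has a large ball, and let $v$ be its center. In that graph, the balls around $v$ of radii $h,\dots,2h-1$ have pairwise disjoint sets of boundary edges. One of these balls therefore has at most $m/h\le\varepsilon m$ boundary edges. Let $X$ be this ball. Then (i) holds.

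Delete the boundary edges, together with all edges of key at least $\theta$ that have an end in $X$. This separates $X$ from the other nodes, of which there are fewer than $N/2$. The edges left inside $X$ have keys less than $\theta$, so they form no large ball. Carving them deletes at most $\varepsilon m$ more edges and gives (ii). ∎

### 4.3 Counting the Edges

Let $p_1,\dots,p_k$ be Pareto-optimal paths. Assign each edge of their union to one path that contains it. For $i=0,\dots,L$, cut every path, starting from its first node, into consecutive *blocks of level $i$*. Each block has $2^i$ edges, except that the last may be shorter. Thus the blocks of level 0 are single edges, and the block of level $L$ is the whole path.

Let $J_i(e)$ be the block of level $i$ that contains $e$ on its assigned path. Let $\hat r(J)$ be $r(J)$ rounded up to a power of two. We say that $e$ *closes at level $i$* if it is $(2c(J_i(e)),\,2\hat r(J_i(e)))$-closed.

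Consider first the edges that close at no level. For each of the $O(\log(nR))$ powers of two $\tau$, apply Lemma 5 to the paths with $\hat r(p_j)=\tau$. This shows that there are $O(n\sqrt k\log(nR))$ such edges in total.

For every other edge $e$, let $i$ be the least level at which it closes. Set $J^+(e)=J_i(e)$ and $J^-(e)=J_{\max\{i-1,0\}}(e)$.

**Lemma 7** *For every such edge $e$ there is a power of two $\tau=\tau(e)$ such that, writing $J^\pm=J^\pm(e)$:*

*(i) $r(J^-)\le\tau<2r(J^+)$;*

*(ii) $J^-$ is a single edge, or $e$ is not $(2c(J^-),2\tau)$-closed;*

*(iii) $e$ is $(2c(J^+),4\tau)$-closed.*

**Proof.** If $i=0$, take $\tau=\hat r(J^+)$. Otherwise, take the largest power of two $\tau$ with $\hat r(J^-)\le\tau\le\hat r(J^+)$ for which $e$ is not $(2c(J^-),2\tau)$-closed. The value $\hat r(J^-)$ qualifies, since $e$ does not close at level $i-1$. This gives (i) and (ii).

If $\tau=\hat r(J^+)$, then (iii) holds because $e$ closes at level $i$. If not, then $e$ is $(2c(J^-),4\tau)$-closed by the maximality of $\tau$, and $c(J^-)\le c(J^+)$. ∎

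Fix $\tau$, let $E_\tau$ be the set of edges with $\tau(e)=\tau$, and give each $e\in E_\tau$ the key $c(J^+(e))$. Pareto-optimality is used only in the next lemma.

**Lemma 8** *Let $|V_0|\ge2$, and let $\theta$ and $X$ be given by Lemma 6 for $F=E_\tau[V_0]$. Let $F^*$ be the set of edges of $F$ with key at least $\theta$ and an end in $X$. Then $|F^*|\le D|V_0|$, where $D=O(\sqrt{kL^3})$ does not depend on $V_0$.*

**Proof.** By Lemma 7(iii), the two ends of an edge of key at most $\theta$ reach each other by walks of cost at most $2\theta$ and resource at most $4\tau$. By Lemma 6(i), any ordered pair of nodes of $X$ is therefore joined by a directed walk of cost at most $2\Delta\theta$ and resource at most $4\Delta\tau$.

Fix a path $p_j$ and a level. Consider the blocks of $p_j$ at this level that occur as $J^+(e)$ for some $e\in F^*$. They are edge-disjoint. Each contains a node of $X$, has cost at least $\theta$, and has resource more than $\tau/2$.

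Suppose there are at least $8\Delta+2$ of them. The subpath of $p_j$ from a node of $X$ in the first block to a node of $X$ in the last contains $8\Delta$ whole blocks. Its cost is at least $8\Delta\theta$ and its resource exceeds $4\Delta\tau$, so it is dominated. This is impossible.

Each block $J^+$ gives rise to at most two blocks $J^-$. Hence at most $2k(L+1)(8\Delta+1)=O(kL^3)$ blocks occur as $J^-(e)$ with $e\in F^*$. By parts (i) and (ii) of Lemma 7, we can apply Lemma 5 to these blocks, with each edge $e\in F^*$ assigned to $J^-(e)$. ∎

Let $f(i)$ be the maximum of $|E_\tau[V_0]|/|V_0|$ over all non-empty sets $V_0$ of at most $2^i$ nodes. Then $f(0)=0$. If such a set has $N\ge2$ nodes and spans $m$ edges of $E_\tau$, then Lemmata 6 and 8 give
$$m\le DN+2\varepsilon m+f(i-1)N.$$
Thus $f(i)\le(D+f(i-1))/(1-2\varepsilon)$. Since $(1-2\varepsilon)^L\ge1/2$, we get $f(L)\le2DL$, and so $|E_\tau|=O(n\sqrt k\,L^{5/2})$. Summing over the $O(\log(nR))$ values of $\tau$ proves the following.

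**Theorem 2** *In a simple digraph with non-negative real costs and resources in $[1,R]$, the union of any $k$ Pareto-optimal paths has $O(n\sqrt k\,\log^{5/2}n\,\log(nR))$ edges.*

The $k$ paths may come from different objectives or budgets. Every objective that is non-decreasing in both attributes has a Pareto-optimal optimum, also in the presence of upper bounds on the attributes. So Theorem 2 covers RCSP and the generalized problem of [15, Section 5]. For $R=1$, it shows that $O(n\sqrt k\log^{7/2}n)$ edges preserve any $k$ hop-bounded distances exactly, for arbitrary non-negative real costs.

## 5 Generalization

Suppose now that each edge has a cost and $\ell$ resources $r_1,\dots,r_\ell$ in $[1,R]$, where $\ell$ is fixed. Domination refers to all $\ell+1$ attributes, and the NASP objective is $c(p)+\sum_m U_m(r_m(p))$. We read $r$, $\hat r$, $Z$ and $\tau$ as vectors, and inequalities between them coordinatewise. Lemmata 1, 2 and 6 do not involve the attributes. The others change as follows.

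- In Lemma 3, use the weights $2\alpha w/\rho+\sum_m r_m/Z_m$, and replace $2\alpha+1$ by $2\alpha+\ell$.
- In Lemma 4, let $w=c+\sum_m\mu_mr_m$ with $\mu_m=U_m(Z_m/2)/(Z_m/2)$. Apply the two convexity estimates to each $U_m$ and add them. There are at most $\Lambda^\ell$ groups.
- In Lemma 5, use the weights $c/\gamma+\sum_m r_m/\tau_m$ and $d=\lceil\sqrt{(\ell+1)k'}\,\rceil$.
- In Lemma 7, let $\tau$ be a maximal vector of powers of two between $\hat r(J^-)$ and $\hat r(J^+)$ for which $e$ is not $(2c(J^-),2\tau)$-closed. If $\tau\ne\hat r(J^+)$, then doubling one coordinate that is not yet at its upper limit proves (iii). There are at most $\Lambda^\ell$ possible vectors $\tau$.

Lemma 8 and the recursion after it hold word for word. This yields the next theorem.

**Theorem 3** *Let $\ell$ and $\beta$ be fixed, and let $G$ be a simple digraph with non-negative costs and $\ell$ resources in $[1,R]$.*

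*(i) If $U_1,\dots,U_\ell$ are $\beta$-doubling, then the union of any $k$ optimal paths has $O\big(n\sqrt{k\log^\ell(nR)}\big)$ edges.*

*(ii) The union of any $k$ Pareto-optimal paths has $O(n\sqrt k\,\log^{5/2}n\,\log^\ell(nR))$ edges.*

We return to one resource and allow it to be an integer in $[0,R]$, as in [15]. Some care is needed, because every path is optimal when all attributes vanish.

Theorem 1(i) remains true if no edge has both attributes zero. The weights in Lemma 4 are still positive. The optimal paths of resource zero form one more group: they are shortest paths in the subgraph of edges of resource zero, and Lemma 3 applies there with $\alpha=1$.

Theorem 2 remains true if every path has the fewest edges among the paths with its endpoints and attributes. Indeed, such a Pareto-optimal path is also Pareto-optimal w.r.t. the edge attributes $c(e)$ and $nr(e)+1$.

## 6 Worst-Case Instances

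By the bound for acyclic digraphs, any instance with more than $2n\sqrt k$ forced edges must use cycles. We superimpose $K$ layered digraphs with complete bipartite layers, each shifted against the others. The shift makes them edge-disjoint, while the attributes make it unprofitable to mix them.

Let $n$ be sufficiently large, let $1\le k\le n$, and let $k_0=\min\{k,\lfloor n/10\rfloor\}$. Given an integer $K$ with $1\le K\le k_0$, set $g=\lfloor\sqrt{k_0/K}\rfloor$ and $T=\lfloor n/(5g)\rfloor$. Then $T\ge K$. For every triple $\pi=(i,u,v)$ of integers with $0\le i<K$ and $0\le u,v<g$, form the path

$$p_\pi:\quad s,\ a_{0,u},\ b_{i,v},\ a_{1,u},\ b_{i+1,v},\ \dots,\ b_{i+T-1,v},\ a_{T,u},\ t_\pi .$$

We call $i$ the *class* of $\pi$. Let $G$ be the union of these $Kg^2\le k$ paths. It has at most $1+3Tg+Kg^2\le n$ nodes.

The edges between $a$-nodes and $b$-nodes are called *inner*. The indices of its two ends determine the unique path to which an inner edge belongs. The number of inner edges is therefore

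$$2TKg^2\ \ge\ n\sqrt{k_0K}/10.\tag{2}$$

For a class $j$, define the potential $\phi_j(a_{x,u})=2x$ and $\phi_j(b_{y,v})=2(y-j)+1$. Let $\phi_j(e)$ be the increase of the potential along an inner edge $e$. If $e$ has class $i$, then

$$\phi_j(e)=1\pm2(i-j).\tag{3}$$

Along the inner edges of any path from $s$ to a target, these increases sum to $2T$.

**One Resource.** Let $U(z)=z^2$, $W=16^Kg^2$ and $M=8nW^4$. For $\pi=(i,u,v)$, let
$$\rho_\pi=16^i(g^2+gu+v),\qquad z_\pi=\lfloor M/(2\rho_\pi^2)\rfloor .$$
The numbers $\rho_\pi$ are distinct and less than $W$. The inner edges of $p_\pi$ get resource $\rho_\pi$ and cost $\lfloor M/\rho_\pi\rfloor$. The edges leaving $s$ get resource 1 and cost 0. The edge entering $t_\pi$ gets cost 0, and its resource is chosen so that $r(p_\pi)=z_\pi$. This resource is a positive integer, since $z_\pi\ge4nW^2>1+2TW$. All attributes are integers and are at most $M$.

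**Lemma 9** *The path $p_\pi$ is the unique shortest $s$-$t_\pi$ path w.r.t. $c+2z_\pi r$, and it is the unique $U$-optimal $s$-$t_\pi$ path.*

**Proof.** Let $j$ be the class of $\pi$, and write $\rho=\rho_\pi$, $z=z_\pi$ and $w=c+2zr$. For an inner edge $e$ of resource $\sigma$, set
$$w^*(e)=\frac M\rho\Big(\frac\rho\sigma+\frac\sigma\rho\Big).$$
The two roundings give $w^*(e)-3W\le w(e)\le w^*(e)$.

Consider the reduced weight $w^*(e)-(2M/\rho)\,\phi_j(e)$. It is zero on the inner edges of $p_\pi$. On any other inner edge of class $j$, it equals
$$\frac M\rho\cdot\frac{(\rho-\sigma)^2}{\rho\sigma}\ \ge\ \frac M{W^3}=8nW.$$
On an edge of class $i\ne j$, one of $\rho/\sigma$ and $\sigma/\rho$ exceeds $16^{|i-j|}/2$. By (3), the reduced weight is then at least
$$\frac M\rho\Big(\frac{16^{|i-j|}}2-2-4|i-j|\Big)\ \ge\ \frac{2M}\rho\ \ge\ 8nW.$$

Let $q\ne p_\pi$ be an $s$-$t_\pi$ path. Its first and last edges have the same attributes as those of $p_\pi$. It has fewer than $n$ inner edges, and at least one of them is not on $p_\pi$. Hence $w(q)-w(p_\pi)\ge8nW-3nW>0$.

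The second assertion follows by the tangent argument of [15, Lemma 4(iii)]. Since $r(q)^2\ge2z\,r(q)-z^2$, we have
$$c(q)+r(q)^2\ \ge\ w(q)-z^2\ >\ w(p_\pi)-z^2\ =\ c(p_\pi)+r(p_\pi)^2.\qquad∎$$

For $R\ge n^6$, take $K=\min\{k_0,\lfloor(\log R)/100\rfloor\}$. Then $M=8n\,2^{16K}g^8\le n^5R^{1/6}\le R$. Together with (2), this gives the lower bound.

**Theorem 4** *Let $U(z)=z^2$, let $n$ be sufficiently large, and let $1\le k\le n$ and $R\ge n^6$. There is a simple digraph with at most $n$ nodes, integral costs in $[0,R]$ and integral resources in $[1,R]$, with a source and at most $k$ targets, such that the following holds. The $U$-optimal path to each target is unique and extreme, and the union of these paths has $\Omega(n\sqrt{k\min\{k,\log R\}})$ edges.*

Thus, for $U(z)=z^2$ and $R=n^6$, the smallest subgraph containing an optimal path from the source to every reachable node has $\Theta(n^{3/2}\sqrt{\log n})$ edges in the worst case. For $R=2^n$ it can have $\Omega(n^2)$ edges, so Theorems 1 and 2 must depend on $R$.

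**Several Resources.** Let $U_m(z)=z^2$ for $m=1,\dots,\ell$. We use the same digraph with $K=\lambda^\ell$ for an integer $\lambda\ge1$, and we write each class $i$ in base $\lambda$ with digits $i_1,\dots,i_\ell$. Set
$$\Gamma=2\big(2(\ell+1)K\big)^\ell,\qquad W=\Gamma^\lambda g^2,\qquad M=4nW^{\ell+2}.$$
The inner edges of $p_\pi$ get resources $\rho_{\pi,m}=\Gamma^{i_m}(g^2+gu+v)<W$ and cost $c_\pi=M/\prod_m\rho_{\pi,m}$. The edges leaving $s$ get cost 0 and all resources 1. Let $\mu_{\pi,m}=c_\pi/\rho_{\pi,m}$. The edge entering $t_\pi$ gets cost 0, and its resources are chosen so that $r_m(p_\pi)=\mu_{\pi,m}/2$. Since $\mu_{\pi,m}/2\ge2nW\ge2+2TW$, all resources lie in $[1,M]$.

Fix $\pi$, of class $j$, and let $w=c+\sum_m\mu_{\pi,m}r_m$. An inner edge $e$ of $p_{\pi'}$ has weight
$$w(e)=c_\pi(x_0+x_1+\dots+x_\ell),$$
where $x_m=\rho_{\pi',m}/\rho_{\pi,m}$ for $m\ge1$, and $x_0$ is such that $x_0x_1\cdots x_\ell=1$. There are three cases.

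- If $\pi'=\pi$, then the sum equals $\ell+1$, and $\phi_j(e)=1$.
- If $\pi'\ne\pi$ has class $j$, then the sum exceeds $\ell+1$ by the inequality of arithmetic and geometric means, and $\phi_j(e)=1$.
- If $\pi'$ has another class, then some $x_m$ lies outside $[2/\Gamma,\Gamma/2]$. So one of the terms exceeds $(\Gamma/2)^{1/\ell}=2(\ell+1)K$, while $\phi_j(e)<2K$.

Hence $w(e)-(\ell+1)c_\pi\phi_j(e)$ is zero on the inner edges of $p_\pi$ and positive on all other inner edges. It follows that $p_\pi$ is the unique shortest $s$-$t_\pi$ path w.r.t. $w$. The tangent argument, applied to each resource, shows that it is the unique optimum.

Finally, $M\le n^{\ell+3}\Gamma^{(\ell+2)\lambda}$ and $\log\Gamma=O(1+\log\lambda)$. For $R\ge n^{2\ell+6}$ we therefore have $M\le R$ whenever $\lambda\le\eta\log R/\log\log R$, where $\eta>0$ depends only on $\ell$. Take the largest such $\lambda$ with $\lambda^\ell\le k_0$, and apply (2).

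**Theorem 5** *Let $\ell$ be fixed, let $U_m(z)=z^2$ for all $m$, let $n$ be sufficiently large, and let $1\le k\le n$ and $R\ge n^{2\ell+6}$. There is a simple digraph with at most $n$ nodes, non-negative real costs and $\ell$ real resources in $[1,R]$, in which the unique optimal paths from one source to at most $k$ targets have a union of*
$$\Omega\Big(n\sqrt{k\min\{k,(\log R/\log\log R)^\ell\}}\Big)$$
*edges.*

In this range, Theorem 3(i) and the trivial bound $kn$ are therefore tight up to a factor of $O((\log\log R)^{\ell/2})$.
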